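# Prophet Inequalities with Correlated Arrival Probabilities: From One Resource to Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prophet inequality compares a decision maker who must accept or reject opportunities as they appear with a prophet who sees all of them beforehand. Truong and Wang (2019) proved such an inequality for a single resource, when the customers' arrival probabilities follow an exogenous, arbitrarily correlated process. If these probabilities sum to at most $\bar{\mathcal T}$ on every sample path, their competitive ratio is $1/(1+\bar{\mathcal T})$.

We extend this theorem to resources constrained by a matroid of rank $d$. Each customer accepts any one of a set of resources, and pays a reward that does not depend on which one is used. The hypothesis becomes a Hall-type condition: on every sample path, the customers confined to a set of resources have total arrival probability at most $\bar{\mathcal T}$ times its rank. For every representable matroid, we prove that the optimal competitive ratio is exactly $1/(1+\bar{\mathcal T}H_d)$, where $H_d$ is the harmonic number. For every matroid, the reciprocal of the optimal ratio lies between $1+\bar{\mathcal T}H_d$ and $1+\bar{\mathcal T}H_d+0.43$. Our policies observe the current arrival probabilities but use no forecast of future ones. We apply them to two-sided matching with correlated supply and demand, under the same conditions on rewards and arrivals.

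## 1. Introduction

The prophet inequality of Krengel and Sucheston (1978) measures the value of foresight in optimal stopping. When non-negative rewards are independent and have known distributions, some stopping rule earns half of their expected maximum. For arbitrarily dependent rewards, no constant fraction is possible.

Truong and Wang (2019) identified a form of dependence that does admit a guarantee. An exogenous state, such as the weather, evolves arbitrarily and determines each period's arrival probabilities. A platform has one unit of one resource to sell. Their main result (their Theorem 2) gives the ratio $1/(1+\bar{\mathcal T})$, where $\bar{\mathcal T}$ bounds the sum of the arrival probabilities on every sample path.

Most platforms have many resources, and must decide both whether to serve a customer and which resource to use. We model the feasible sets of resources by a matroid of rank $d$, and let $\bar{\mathcal T}$ bound the demand per unit of rank. The single-resource theorem then gives only $1/(1+d\bar{\mathcal T})$, by serving one customer. The standard matroid prophet inequalities and contention resolution schemes do not apply, because they need future arrival probabilities in advance.

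In all our results, the state is exogenous, arrivals in different periods are independent given the sample path, and a reward does not depend on the resource used. The *congestion* of a path, defined in (1), is its largest demand per unit of rank. Our contributions are the following.

- **Every matroid.** If the congestion is at most $\bar{\mathcal T}$ on every path, a threshold policy has competitive ratio
$$\frac1{1+\bar{\mathcal T}H_d+\varepsilon},\qquad \varepsilon=\frac{\bar{\mathcal T}}{1+\bar{\mathcal T}}\,(1+\ln d-H_d)<0.43$$
(Theorem 1). For $d=1$ we have $\varepsilon=0$, and recover the inequality of Truong and Wang.

- **Representable matroids.** For matroids representable over some field, a second policy removes $\varepsilon$ (Theorem 2). These include uniform, partition, laminar, transversal and graphic matroids. This policy also has a guarantee when the congestion is unbounded.

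- **Optimality.** For every matroid and every $\bar{\mathcal T}>0$, no algorithm can guarantee more than $1/(1+\bar{\mathcal T}H_d)$, even if it knows the law of the state process (Theorem 3). For $d>1$ the worst-case instance has customers who accept several resources.

- **Two-sided matching.** With at most $d$ supply units and congestion at most $\bar{\mathcal T}$, the optimal ratio under correlated supply and demand is $1/(1+\bar{\mathcal T}H_d)$ (Theorem 4).

We do not determine whether $\varepsilon$ can be removed for non-representable matroids, and we make no claims about running time.

## 2. Literature Review

We review four related streams of work and indicate the ideas taken from each.

### 2.1 Correlated Arrivals

The closest work is Truong and Wang (2019), whose arrival model and benchmark we adopt. Other tractable forms of dependence include negative dependence (Rinott and Samuel-Cahn 1987) and linear correlations (Immorlica, Singla and Waggoner 2020). Jiang (2023) approximates the optimal online policy in network revenue management with Markovian arrivals. Our benchmark is the offline optimum. Section 4.4 uses the standard device of rewards that grow geometrically while becoming geometrically rarer; see Hill and Kertz (1992).

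### 2.2 Matroids and Contention Resolution

Kleinberg and Weinberg (2012) proved the ratio $1/2$ for matroids with independent rewards. They price an element by the loss it causes in a maximum-weight basis. Our first policy uses prices of this form, with weights that the policy itself generates.

Serving every customer with the same conditional probability is the approach of Alaei (2014) and of online contention resolution (Feldman, Svensson and Zenklusen 2016, Lee and Singla 2018, Aminian, Niazadeh and Nuti 2026). Alaei's rule needs only the probabilities seen so far, and it already gives a forecast-free guarantee when $d=1$. The other schemes are given the whole probability vector at the outset. Naor, Srinivasan and Wajc (2023) round fractional bipartite matchings that are revealed online.

For the secretary problem on linear matroids, Bérczi et al. (2026) and Abdi et al. (2026) control the expected dimension in which the accepted span meets each subspace. Our second policy takes this quantity, and the use of its supermodularity, from their work.

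### 2.3 Load Balancing and Water-Filling

Harmonic losses and nested worst-case instances are classical in online load balancing (Azar, Naor and Rom 1995). When all resources can be used together, our ratio follows by combining fractional water-filling with a single-resource rule. Hathcock et al. (2024) extend water levels to polymatroids through principal partitions. The chain of subspaces in Section 4.3 is an analogue of theirs. Our additional difficulty is that random accepted resources can span, and so block, a resource that nobody has yet requested.

### 2.4 Two-Sided Matching

Dickerson et al. (2018), Truong and Wang (2019) and AmaniHamedani et al. (2024) obtain constant ratios with independent arrivals and rewards that depend on the matched pair. Our application is incomparable with these results. It allows correlation on both sides, but restricts the rewards and the congestion.

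## 3. Prophet Inequality with Correlated Arrivals

### 3.1 Problem Formulation

Write $[k]=\{1,\dots,k\}$ and $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. Let $M$ be a loopless matroid on a finite set $E$ of resources. It has rank function $\rho$, closure operator $\operatorname{cl}$, and rank $d\ge1$. Put
$$\rho(X\mid Y)=\rho(X\cup Y)-\rho(Y).$$
This quantity is non-increasing in $Y$, and $\rho(e\mid Y)=\mathbf 1\{e\notin\operatorname{cl}(Y)\}$.

There are $T$ periods and $I$ customer types. The state $S_t$ records all exogenous information up to period $t$, and takes countably many values. A realization of $S_T$ is a *sample path*. For each type $i$, the state $S_t$ determines an arrival probability $p_{it}$, a reward $r_{it}\ge0$, and a non-empty set $N_{it}\subseteq E$ of acceptable resources. We assume $\sum_i p_{it}\le1$.

The set $A$ of used resources starts empty. Period $t$ has three stages.

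1. The platform observes $S_t$, and hence $p_{it}$, $r_{it}$ and $N_{it}$ for all $i$.
2. At most one customer arrives, and is of type $i$ with probability $p_{it}$. Given $S_T$, these draws have the stated probabilities and are independent across periods.
3. The platform rejects the customer, or adds some $e\in N_{it}\setminus\operatorname{cl}(A)$ to $A$ and earns $r_{it}$. The decision is irrevocable.

Define the demand confined to $F\subseteq E$, and the congestion at time $t$, by
$$D_t(F)=\sum_{t'\le t}\ \sum_{i:\,N_{it'}\subseteq F}p_{it'},\qquad 
\mathcal T_t=\max_{\emptyset\ne F\subseteq E}\frac{D_t(F)}{\rho(F)}.\tag{1}$$
For $\bar{\mathcal T}>0$, an instance is *$\bar{\mathcal T}$-bounded* if $\mathcal T_T\le\bar{\mathcal T}$ on every sample path.

For $d=1$, this is the hypothesis of Truong and Wang. When all subsets of $E$ are independent, it is Hall's condition for the demand divided by $\bar{\mathcal T}$. When every $N_{it}$ is a singleton, it says that the demand vector lies in $\bar{\mathcal T}$ times the matroid polytope.

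### 3.2 Definition of Competitive Ratios

The offline algorithm $\mathsf{OFF}$ sees the sample path and all arrivals, and then acts optimally. Its reward is $V^{\mathsf{OFF}}$.

**Definition 1.** An online algorithm $\mathsf{ON}$ is *$c$-competitive* on an instance if $\mathbb E[V^{\mathsf{ON}}]\ge c\,\mathbb E[V^{\mathsf{OFF}}]$. The *optimal ratio* $c^*(M,\bar{\mathcal T})$ is the supremum of those $c$ for which every $\bar{\mathcal T}$-bounded instance on $M$ has a $c$-competitive algorithm. The algorithm may know the law of $S_T$.

### 3.3 Offline Algorithm and Its Upper Bound

Let $\Pi=\sum_{t,i}r_{it}p_{it}$, a function of the sample path. We assume $\mathbb E[\Pi]<\infty$.

**Proposition 1.** $\mathbb E[V^{\mathsf{OFF}}\mid S_T]\le\Pi$.

*Proof.* No algorithm earns more than the sum of the rewards of all arriving customers. This sum has conditional expectation $\Pi$. ∎

It therefore suffices to serve each arriving customer with a prescribed probability on each sample path.

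## 4. Online Algorithms

In Sections 4.1–4.3 we fix a sample path. Except in the statements of the guarantees, probabilities and expectations refer only to the arrivals and the policy's coins. Their law up to period $t$ depends on the path only through $S_t$. The platform can thus evaluate the expectations used by our policies without any forecast.

### 4.1 A Threshold Policy for Every Matroid

Consider a $\bar{\mathcal T}$-bounded instance, and set
$$\eta=\frac1{1+\bar{\mathcal T}},\qquad L=(1-\eta)(H_d-1)+\eta\ln d,\qquad \gamma=\frac1{1+\bar{\mathcal T}(1+L)}.\tag{2}$$
Then $1/\gamma=1+\bar{\mathcal T}H_d+\varepsilon$, with $\varepsilon$ as in the introduction. Since $\ln d+0.57<H_d\le 1+\ln d$, we have $0\le\varepsilon<0.43$.

The *marking policy* $\mathsf{MP}$ keeps a mark $m(e)\ge1$ on each resource. All marks start at $1$ and never decrease. For $w,s\ge0$ and $X\subseteq E$, let
$$F_m(w)=\{e:m(e)>w\},\qquad R^s_m(X)=\int_s^\infty\rho(F_m(w)\mid X)\,dw.$$
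Thus $R_m^0(X)$ is the maximum total mark of a basis of the contraction $M/X$. Using a resource lowers $R^0_m(A)$. The policy raises marks by just enough to offset this loss in expectation.

Before the arrival in period $t$, the policy builds a lottery $\nu$ for the set that will be in use at the end of the period. Let $A$ be the set in use at its start. Initially $\nu$ is the point mass at $A$. The policy then performs the following *step* for each type $i$ with $p:=p_{it}>0$, in order of index. Write $N:=N_{it}=\{e_1,\dots,e_n\}$, listed in a fixed order.

1. For $z\ge1$, define
$$\alpha_j(z)=\frac1z\sum_X\nu(X)\int_0^z\rho\big(e_j\mid X\cup F_m(w)\cup\{e_1,\dots,e_{j-1}\}\big)\,dw,$$
$$\alpha(z)=\sum_j\alpha_j(z)=\frac1z\sum_X\nu(X)\int_0^z\rho\big(N\mid X\cup F_m(w)\big)\,dw.$$

2. Let the threshold $h=h_{it}$ be the smallest solution in $[1,\infty)$ of
$$\mathbb E\big[\min\{p,\alpha(h)\}\big]=\gamma p.\tag{3}$$
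The expectation is over the finitely many possible histories of earlier periods. Hence $h$ is deterministic on the fixed path.

3. In the realized history, let $z$ be the largest number in $[1,h]$ with $\alpha(z)\le p$.

4. Replace $m(e)$ by $\max\{m(e),z\}$ for every $e\in N$. Then, in $\nu$, move probability $\alpha_j(z)$ from $A$ to $A\cup\{e_j\}$ for every $j$. Here $\alpha_j$ is the function computed in item 1.

If a customer of type $i$ then arrives, the policy uses $e_j$ with probability $\alpha_j(z)/p$, taken from the step for that type. Otherwise it rejects the customer. The new marks are kept whether or not anyone arrives.

The last integrand in item 1 is non-decreasing in $w$ and vanishes for $w<1$. So $\alpha$ is continuous and non-decreasing, with $\alpha(1)=0$. Consequently
$$\alpha(z)=\min\{p,\alpha(h)\},\qquad\text{and}\qquad z<h\ \Longrightarrow\ \alpha(z)=p.\tag{4}$$
Each step moves at most its own arrival probability. At the start of the step for type $i$ we therefore have
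$$\nu(A)\ge1-\sum_{i'<i}p_{i't}\ge p,\tag{5}$$
and $\nu$ remains a probability distribution. Given the earlier periods, the final lottery is the law of the new used set, and the new marks are determined.

It remains to show that the selected resources are feasible and that (3) always has a solution.

### 4.2 Performance Guarantee by a Martingale Method

We first analyze one step in one history. Write $\mathbb E_\nu$ for the average over $X\sim\nu$.

**Lemma 1.** Consider a step whose threshold exists. If $\alpha_j(z)>0$, then $e_j\notin\operatorname{cl}(A)$. Moreover, for every $B\subseteq E$ and $s\ge1$, the step

(a) leaves $\mathbb E_\nu[R^0_m(X)]$ unchanged;

(b) does not increase $\mathbb E_\nu[R^0_m(X\cup B)]$;

(c) increases $\mathbb E_\nu[R^s_m(X)]$ by at most $s\,\alpha(z)\mathbf 1\{z>s\}$.

*Proof.* Let $m$ and $m'$ be the marks before and after the step. Suppose $\alpha_j(z)>0$. Then $e_j\notin\operatorname{cl}(X\cup F_m(w))$ for some $X\supseteq A$ and some $w<z$. Hence
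$$e_j\notin\operatorname{cl}(A\cup F_m(w))\quad\text{for all }w\ge z.\tag{6}$$
This proves the first assertion.

We have $F_{m'}(w)=F_m(w)\cup N$ for $w<z$, and $F_{m'}(w)=F_m(w)$ for $w\ge z$. For any $Y\subseteq E$ and $s\ge0$, raising the marks thus gives
$$R^s_{m'}(Y)-R^s_m(Y)=\int_{\min\{s,z\}}^{z}\rho\big(N\mid Y\cup F_m(w)\big)\,dw.\tag{7}$$
If $e_j\notin\operatorname{cl}(Y)$, then adding $e_j$ gives
$$R^s_{m'}(Y)-R^s_{m'}(Y\cup\{e_j\})=\int_s^\infty\mathbf 1\{e_j\in\operatorname{cl}(Y\cup F_{m'}(w))\}\,dw\ \ge\ (z-s)^+.\tag{8}$$
By (6), equality holds when $Y=A$ and $\alpha_j(z)>0$. If $e_j\in\operatorname{cl}(Y)$, the left side of (8) is zero.

For (a), raising the marks adds $z\alpha(z)$ by (7). Moving probability subtracts exactly $z\alpha(z)$ by (8).

For (b), apply (7) with $Y=X\cup B$, and expand the integrand one resource at a time. The averaged contribution of $e_j$ is zero if $e_j\in\operatorname{cl}(A\cup B)$. Otherwise it is at most $z\alpha_j(z)$, because conditioning on $B$ can only lower a rank. In the latter case, (8) with $Y=A\cup B$ shows that moving probability subtracts at least $z\alpha_j(z)$.

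For (c), nothing is added if $z\le s$. If $z>s$, at most $z\alpha(z)$ is added and $(z-s)\alpha(z)$ is subtracted. ∎

Suppose now that all thresholds exist through period $t\ge0$. Let $A$ and $m$ denote the used set and the marks at the end of that period. For $s\ge1$, put
$$G(s)=\mathbb E[R^s_m(A)],\qquad q_e(s)=\mathbb P(m(e)\le s).$$

**Proposition 2.** For every independent set $B$ and every $s\ge1$,
$$|B|\le s\,\mathbb E[\rho(B\mid A)]+G(s),\tag{9}$$
$$\frac{G(s)}s\le\sum_{t'\le t}\sum_i p_{it'}\min_{e\in N_{it'}}\big(\gamma-q_e(s)\big)^+.\tag{10}$$

*Proof.* By Lemma 1(a) and (b), the quantity $R^0_m(A)-R^0_m(A\cup B)$, observed at the ends of periods, is a submartingale. Its initial value is $d-(d-|B|)=|B|$. It is the integral over $w\ge0$ of
$$\rho(F_m(w)\mid A)-\rho(F_m(w)\mid A\cup B)=\rho(B\mid A)-\rho(B\mid A\cup F_m(w)).$$
Bound this integrand by $\rho(B\mid A)$ for $w\le s$, and by $\rho(F_m(w)\mid A)$ for $w>s$. Taking expectations gives (9).

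Initially $R^s_m(A)=0$. By Lemma 1(c), $G(s)/s$ is at most the sum of $\mathbb E[\alpha(z)\mathbf 1\{z>s\}]$ over all steps so far. A step with $h\le s$ contributes zero. For a step with $h>s$, equations (3) and (4) give
$$\mathbb E[\alpha(z)\mathbf 1\{z>s\}]=p\big(\gamma-\mathbb P(z\le s)\big).$$
After this step, every $e\in N$ has mark at least $z$. Thus $\mathbb P(z\le s)\ge q_e(s)$ for every $e\in N$, and (10) follows. ∎

These two inequalities show that no resource is blocked too often.

**Proposition 3.** If $D_t(E)<\bar{\mathcal T}d$, then $\mathbb P(e\notin\operatorname{cl}(A))>\gamma$ for every $e\in E$.

*Proof.* Set
$$c=\gamma\bar{\mathcal T},\qquad s^*=\frac1{\gamma+c}\ge1,\qquad \psi(s)=\frac{G(s)}{cs}.$$
By (2), we have $\gamma s^*=\eta$ and $(1-1/s^*)/c=L$. The function $\psi$ is continuous, non-increasing and piecewise smooth. Outside finitely many points,
$$\psi'(s)=-\frac{\kappa(s)}{cs^2},\qquad\text{where }\ \kappa(s)=G(s)+s\,\mathbb E[\rho(F_m(s)\mid A)].\tag{11}$$

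Fix $s\in[1,s^*]$, and give each resource $e$ the weight $v_e=(\gamma-q_e(s))^+$. Let $B$ be a maximum-weight independent set consisting of resources of positive weight. By (10), the congestion bound and the optimality of the greedy algorithm,
$$c\,\psi(s)\le\int_0^\infty D_t(\{e:v_e>y\})\,dy\le\bar{\mathcal T}\int_0^\infty\rho(\{e:v_e>y\})\,dy=\bar{\mathcal T}\sum_{e\in B}v_e.$$
With $k=|B|$ and $Q=\sum_{e\in B}q_e(s)$, this says that $Q\le\gamma(k-\psi(s))$. In particular, $k\ge\lceil\psi(s)\rceil$.

We also have $\rho(B\mid A)\le\rho(F_m(s)\mid A)+|B\setminus F_m(s)|$. So (9) gives $k\le\kappa(s)+sQ$. Since $\gamma s\le\eta$, it follows that
$$\kappa(s)\ge k-\eta\big(k-\psi(s)\big)\ge(1-\eta)\lceil\psi(s)\rceil+\eta\,\psi(s).\tag{12}$$

We claim that $\psi(s^*)<1$. By (10), $\psi(1)\le D_t(E)/\bar{\mathcal T}<d$. If the claim fails, then $1\le\psi<d$ on $[1,s^*]$, and $\psi$ is strictly decreasing there by (11) and (12). Substituting $u=\psi(s)$ gives
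$$L=\int_1^{s^*}\frac{ds}{cs^2}\le\int_{\psi(s^*)}^{\psi(1)}\frac{du}{(1-\eta)\lceil u\rceil+\eta u}<\int_1^d\Big(\frac{1-\eta}{\lceil u\rceil}+\frac\eta u\Big)du=L.$$
The strict inequality uses the convexity of $x\mapsto1/x$ and $\psi(1)<d$. This contradiction proves the claim.

Finally, (9) with $B=\{e\}$ and $s=s^*$ yields
$$\mathbb P(e\notin\operatorname{cl}(A))\ge\frac1{s^*}-c\,\psi(s^*)>\gamma.\qquad∎$$

**Theorem 1.** On every $\bar{\mathcal T}$-bounded instance on a matroid of rank $d$, the policy $\mathsf{MP}$ is well defined and feasible. It satisfies $\mathbb E[V^{\mathsf{MP}}\mid S_T]=\gamma\Pi$. Consequently
$$\mathbb E[V^{\mathsf{MP}}]\ge\frac{\mathbb E[V^{\mathsf{OFF}}]}{1+\bar{\mathcal T}H_d+\varepsilon},\qquad \varepsilon=\frac{\bar{\mathcal T}}{1+\bar{\mathcal T}}(1+\ln d-H_d)<0.43.$$

*Proof.* We show by induction on the steps that (3) has a solution. Consider a step in period $t$, with $p>0$. Then $D_{t-1}(E)\le\bar{\mathcal T}d-p$. So Proposition 3 applies to the set $A$ at the start of the period.

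The left side of (3) is continuous in $h$ and vanishes at $h=1$. By (5), in every history,
$$\lim_{h\to\infty}\alpha(h)=\mathbb E_\nu[\rho(N\mid X)]\ge p\,\mathbf 1\{e_1\notin\operatorname{cl}(A)\}.$$
The limit of the left side of (3) therefore exceeds $\gamma p$, and a smallest solution exists.

Feasibility follows from Lemma 1. By (3) and (4), a type-$i$ customer arrives and is served in period $t$ with probability $\gamma p_{it}$. Sum the rewards and apply Proposition 1. ∎

### 4.3 The Exact Guarantee for Representable Matroids

Now let $M$ be representable. A finite matroid that is representable over some field is representable over a finite field (Rado 1957). We may therefore regard each resource as a non-zero vector in $\mathbb F^d$, with $\mathbb F$ finite. For a subspace $W$, write $W+e$ for the span of $W$ and $e$. For a subspace $U$, let $D_t(U)$ be the demand confined to the resources lying in $U$.

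For a distribution $\mu$ on subspaces and $\theta\in[0,1]$, define
$$f_\mu(U)=\sum_W\mu(W)\dim(W\cap U),\qquad \Psi_\mu(\theta)=\max_U\{f_\mu(U)-\theta\dim U\}.$$
The function $\Psi_\mu$ is non-negative, non-increasing, convex and piecewise linear. The dimension formula gives, for $e\notin W$,
$$\dim((W+e)\cap U)-\dim(W\cap U)=\mathbf 1\{e\in W+U\}.\tag{13}$$

We allow the service probability to fall as congestion builds. Fix a non-increasing function $g:[0,\infty)\to[0,1]$ such that
$$g(\tau)+H_d\int_0^\tau g(u)\,du\le1\qquad\text{for all }\tau\ge0.\tag{14}$$
Put $\gamma_t=g(\mathcal T_t)$ and $c_t=\int_0^{\mathcal T_t}g(u)\,du$. Then $c_t$ is non-decreasing in $t$, and $c_tH_d\le1-\gamma_t$.

The *subspace policy* $\mathsf{SP}$ tracks the law $\mu_t$ of the span of the used resources. Initially this span is $\{0\}$. In period $t$, the policy considers variables $y_i(W,e)\ge0$, for types with $p_{it}>0$ and resources $e\in N_{it}$ outside $W$. They must satisfy
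$$\sum_e y_i(W,e)\le\mu_{t-1}(W),\qquad \sum_{W,e}y_i(W,e)=\gamma_t.\tag{15}$$
Let $\mu^y$ be obtained from $\mu_{t-1}$ by moving probability $p_{it}y_i(W,e)$ from $W$ to $W+e$, for all $i,W,e$. This is a distribution because $\sum_ip_{it}\le1$.

The policy chooses $y$ to minimize $\int_0^1\Psi_{\mu^y}(\theta)\,d\theta$ subject to (15). If the current span is $W$ and type $i$ arrives, it uses $e$ with probability $y_i(W,e)/\mu_{t-1}(W)$. Thus $\mu_t=\mu^y$. By (13),
$$f_{\mu_t}(U)-f_{\mu_{t-1}}(U)=\sum_ip_{it}\sum_{W,e}y_i(W,e)\mathbf 1\{e\in W+U\}.\tag{16}$$

**Lemma 2.** The maximum defining $\Psi_\mu(\theta)$ has a largest maximizer $U_\mu(\theta)$, with the following properties.

(a) $U_\mu(u)\subseteq U_\mu(\theta)$ whenever $u\ge\theta$, and also whenever $u$ is close enough to $\theta$.

(b) For all but finitely many $\theta$, the maximizer is unique and $\Psi_\mu'(\theta)=-\dim U_\mu(\theta)$.

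(c) If $e\notin U_\mu(\theta)$, then $\mu\{W:e\in W+U_\mu(\theta)\}<\theta$.

(d) If $f_{\mu'}-f_\mu$ is non-decreasing under inclusion, then $U_\mu(\theta)\subseteq U_{\mu'}(\theta)$.

*Proof.* We have $(W\cap U)+(W\cap U')\subseteq W\cap(U+U')$. By the dimension formula, $\phi=f_\mu-\theta\dim$ is therefore supermodular.

Suppose that $\phi'-\phi$ is non-decreasing, that $U$ maximizes $\phi$, and that $U'$ maximizes $\phi'$. Then
$$\phi'(U+U')-\phi'(U')\ge\phi(U+U')-\phi(U')\ge\phi(U)-\phi(U\cap U')\ge0.$$
So $U+U'$ maximizes $\phi'$. Taking $\phi'=\phi$ shows that a largest maximizer exists. The same inequality gives (d) and the first part of (a).

There are finitely many subspaces. So for $u$ near $\theta$, every maximizer at $u$ is a maximizer at $\theta$. This completes (a).

Where $\Psi_\mu$ is differentiable, all maximizers have dimension $-\Psi'_\mu(\theta)$. They all lie in the largest one, so they coincide. This proves (b).

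For (c), the subspace $U_\mu(\theta)+e$ is not a maximizer. Apply (13) with the roles of the two subspaces exchanged. ∎

Write $\Psi_t$ and $U_t$ for $\Psi_{\mu_t}$ and $U_{\mu_t}$. The next lemma says that a customer with an option outside $U_t(\theta)$ adds no load to it.

**Lemma 3.** Let $y$ be optimal in period $t$, let $\theta\le1-\gamma_t$, and let $i$ be a type with $p_{it}>0$ and $N_{it}\not\subseteq U_t(\theta)$. Then $y_i(W,e)=0$ whenever $e\in W+U_t(\theta)$.

*Proof.* Since $U_t(0)=\mathbb F^d$, we have $\theta>0$. Suppose that $y_i(W_0,e_0)>0$ and $e_0\in W_0+U_t(\theta)$. Choose $e_1\in N_{it}$ outside $U_t(\theta)$, and let
$$\mathcal W=\{W:e_1\notin W+U_t(\theta)\}.$$
Spans only grow, so Lemma 2(c) gives $\mu_{t-1}(\mathcal W)\ge\mu_t(\mathcal W)>1-\theta\ge\gamma_t$. Hence the first constraint in (15) is slack for type $i$ at some $W_1\in\mathcal W$. We may thus shift a small amount from $y_i(W_0,e_0)$ to $y_i(W_1,e_1)$.

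By (16), Lemma 2(b) and bounded convergence, the derivative of the objective in this direction is
$$p_{it}\big(C(W_1,e_1)-C(W_0,e_0)\big),\qquad\text{where }\ C(W,e)=\int_0^1\mathbf 1\{e\in W+U_t(u)\}\,du.$$
Lemma 2(a) gives $C(W_0,e_0)\ge\theta>C(W_1,e_1)$. The derivative is negative, which contradicts optimality. ∎

**Theorem 2.** Let $M$ be representable of rank $d$, and let $g:[0,\infty)\to[0,1]$ be non-increasing and satisfy (14). On every instance, with no bound assumed on the congestion, $\mathsf{SP}$ is well defined and
$$\mathbb E[V^{\mathsf{SP}}\mid S_T]=\sum_{t,i}g(\mathcal T_t)\,r_{it}p_{it}.$$
In particular, on $\bar{\mathcal T}$-bounded instances, the choice $g(\tau)=\mathbf 1\{\tau\le\bar{\mathcal T}\}/(1+\bar{\mathcal T}H_d)$ gives
$$\mathbb E[V^{\mathsf{SP}}]\ge\frac{\mathbb E[V^{\mathsf{OFF}}]}{1+\bar{\mathcal T}H_d}.$$

*Proof.* Define
$$\Lambda_t(U)=\sum_{t'\le t}\gamma_{t'}\big(D_{t'}(U)-D_{t'-1}(U)\big).$$
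This function is non-decreasing in $U$ and vanishes at $U=\{0\}$. If $k=\dim U\ge1$, then $\gamma_{t'}\le g(D_{t'}(U)/k)$. Comparing the sum with an integral gives
$$\Lambda_t(U)\le k\int_0^{D_t(U)/k}g(u)\,du\le c_t\dim U.\tag{17}$$

We prove by induction on $t$ that (15) is feasible and that
$$\Psi_t(\theta)\le\Lambda_t(U_t(\theta))\ \text{ for all }\theta\in[0,1],\qquad \Psi_t(c_tH_d)=0.\tag{18}$$
At $t=0$, both parts of (18) hold because $\Psi_0\equiv0$. Assume (18) for $t-1$.

*Feasibility.* Apply $\Psi_{t-1}(c_{t-1}H_d)=0$ to the line spanned by a resource $e$. This gives
$$\mu_{t-1}\{W:e\in W\}\le c_{t-1}H_d\le1-\gamma_t.$$
So (15) is feasible. A minimizer exists by compactness and continuity.

*The first part of (18), for $\theta\le1-\gamma_t$.* Let $U=U_t(\theta)$. By (16) and Lemma 3,
$$\Psi_t(\theta)\le\Psi_{t-1}(\theta)+\gamma_t\big(D_t(U)-D_{t-1}(U)\big).$$
By (16) and Lemma 2(d), $U_{t-1}(\theta)\subseteq U$. The induction hypothesis now gives $\Psi_t(\theta)\le\Lambda_t(U)$.

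*The second part of (18).* Write $c=c_t$. By the preceding paragraph and (17),
$$\Psi_t(\theta)\le c\dim U_t(\theta)\qquad\text{for }0\le\theta\le cH_d.\tag{19}$$
If $c=0$, we are done. Otherwise put $\theta_j=c(H_d-H_j)$. We claim that $\Psi_t(\theta_j)\le cj$ for $j=d,\dots,0$. The case $j=d$ follows from (19).

Suppose the claim holds for $j$ but fails for $j-1$. Then $\Psi_t>c(j-1)$ on $[\theta_j,\theta_{j-1}]$. By (19), $\dim U_t\ge j$ on this interval, whose length is $c/j$. By Lemma 2(b), $\Psi_t$ falls by at least $c$ over it. So $\Psi_t(\theta_{j-1})\le c(j-1)$, a contradiction.

The case $j=0$ is the second part of (18). It also gives the first part for $\theta>1-\gamma_t$, since $\Psi_t$ vanishes there. This completes the induction.

By (15), a type-$i$ customer arrives and is served in period $t$ with probability $\gamma_tp_{it}$. This gives the reward formula. The stated choice of $g$ satisfies (14), and Proposition 1 gives the ratio. ∎

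For example, $g(\tau)=a(1+H_d\tau)^{-1-a}$ satisfies (14) for every $a\in(0,1]$, because $H_d\int_0^\tau g=1-(1+H_d\tau)^{-a}$. On a representable matroid, a platform that knows no bound on the congestion can thus secure
$$\mathbb E[V^{\mathsf{SP}}\mid S_T]\ge\frac{a\,\mathbb E[V^{\mathsf{OFF}}\mid S_T]}{(1+H_d\mathcal T_T)^{1+a}}.$$

### 4.4 A Worst-Case Instance

**Theorem 3.** For every matroid $M$ of rank $d$ and every $\bar{\mathcal T}>0$,
$$c^*(M,\bar{\mathcal T})\le\frac1{1+\bar{\mathcal T}H_d}.$$

*Proof.* Fix an integer $n\ge\bar{\mathcal T}$ and a number $\delta\in(0,1)$. Put $p=\bar{\mathcal T}/(n+1)$. Order a fixed basis uniformly at random, and let $B_k$ consist of its first $k$ elements.

There is one customer type, and there are $T=nd+1$ periods. The first $nd$ periods form phases $k=d,d-1,\dots,1$, each of length $n$.

- In a period $t$ of phase $k$, the acceptable set is $B_k$, and we put $v_t=1/k$.
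- In the last period, the acceptable set is $B_1$, and we put $v_T=1/p$.

The market is open in period $1$. After each open period it stays open with probability $\delta$, independently of everything else. Otherwise it closes for good. The arrival probability is $p$ while the market is open, and $0$ afterwards. The reward in period $t$ is $v_t\delta^{-(t-1)}$. The state records only the openings and acceptable sets seen so far.

*Congestion.* If $F$ contains no $B_k$, then $D_T(F)=0$. Otherwise let $k$ be the largest index with $B_k\subseteq F$. Then
$$D_T(F)\le(nk+1)p\le\bar{\mathcal T}k\le\bar{\mathcal T}\rho(F).$$
So the instance is $\bar{\mathcal T}$-bounded.

*Offline reward.* The prophet can serve the customer, if any, of the last open period. That period is $t$ with probability at least $(1-\delta)\delta^{t-1}$. Hence
$$\mathbb E[V^{\mathsf{OFF}}]\ge(1-\delta)\sum_tpv_t=(1-\delta)(1+npH_d).$$

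*Online reward.* Fix an online algorithm. Let $x_t$ be its probability of serving a customer in period $t$, given that the market never closes. The algorithm cannot see future closings, so its unconditional service probability is $\delta^{t-1}x_t$. Its expected reward is therefore $\sum_tv_tx_t$.

Condition on the market never closing. Given the algorithm's information in a period $t$ of phase $k$, the element of $B_1$ is uniform on $B_k$. So this element is used in period $t$ with probability $x_t/k=v_tx_t$. These events are disjoint for different $t<T$. The last customer arrives independently of them, so
$$x_T\le p\Big(1-\sum_{t<T}v_tx_t\Big).$$
Thus $\sum_tv_tx_t\le1$. Letting $n\to\infty$ and $\delta\to0$ proves the theorem. ∎

Together, Theorems 1–3 show that every matroid of rank $d$ satisfies
$$1+\bar{\mathcal T}H_d\ \le\ \frac1{c^*(M,\bar{\mathcal T})}\ <\ 1+\bar{\mathcal T}H_d+0.43,$$
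with equality on the left whenever $M$ is representable.

## 5. Application to Two-Sided Matching Problems

### 5.1 Model

Supply units arrive over time and remain until exogenous deadlines. Each can be matched once. A demand unit must be matched or rejected on arrival.

The state $S_t$ records the supply arrivals and expirations so far, together with any other exogenous information. Demand arrives as in Section 3.1, so its probabilities may be correlated over time and with supply. A match earns a reward $r_{it}$ that depends on the demand unit and the state, but not on the supply unit.

Let $N_{it}$ be the set of compatible supply units that have arrived and have not expired, including those already matched. This set is determined by $S_t$. We discard demand with $N_{it}=\emptyset$, since no algorithm can serve it.

### 5.2 Performance of the Online Algorithms

**Theorem 4.** In this model the following statements hold.

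(a) Suppose that on every path at most $d$ supply units arrive, and $D_T(F)\le\bar{\mathcal T}|F|$ for every set $F$ of them. The optimal competitive ratio over such instances is $1/(1+\bar{\mathcal T}H_d)$.

(b) Suppose instead that the matched supply units must be independent in a given loopless matroid of rank $d$ on the finite set of potential units, and that the instance is $\bar{\mathcal T}$-bounded. Then the ratio of Theorem 1 is achievable, however many units arrive. If the matroid is representable, so is the ratio $1/(1+\bar{\mathcal T}H_d)$ achievable.

*Proof.* For (a), label the supply units $1,\dots,d$ in order of arrival, and let $M$ be the matroid in which all subsets of $[d]$ are independent. A choice $e\in N_{it}\setminus\operatorname{cl}(A)$ is exactly a compatible, present and unmatched unit. Theorem 2 gives the guarantee. For tightness, let $d$ units arrive first and never expire, and then run the instance of Theorem 3.

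For (b), apply Theorems 1 and 2 to the given matroid. ∎

Part (b) covers, for example, nested quotas on the numbers of workers engaged by district, by city and overall. In the guarantee, $d$ is then the largest number of matches that the quotas allow.
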